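# Learning Sparse and Dense Predictors with Partially Observed Attributes: Optimal Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression when only $k$ of the $d$ attributes of each training example may be inspected. Cesa-Bianchi, Shalev-Shwartz and Shamir analyzed this problem for predictors with $\ell_1$ norm at most $B$ and $\ell_2$ norm at most $B_2$. We determine how far their bound can be improved. For $B\ge1$, small $\epsilon$ and $d\ge B^2/\epsilon$, the number of examples necessary and sufficient for expected excess risk $\epsilon$ is, up to logarithmic factors,

$$\frac{B^2}{\epsilon^2}\Big(1+\frac{B^2}{k}\Big)\Big(1+\frac dk\min\Big\{1,\frac{B_2^2}{\epsilon}\Big\}\Big).$$

More generally, for $k\ge B^2$ and in high dimension, we find the minimax rate of every convex class that is invariant under permutations and sign changes. The rate is a truncated sum of the $4/3$ powers of the weights, and one efficient algorithm attains it for all these classes. We also characterize the centrally symmetric classes that can be learned from a number of examples independent of $d$.

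## 1 Introduction

A clinical study has thousands of tests at its disposal, and each volunteer agrees to take two of them. How many volunteers are needed to learn a good diagnostic rule? If the disease shows in a single test, that test has to be found, and the study must grow with the number of tests. If the disease leaves a faint trace in many tests, useful tests are easy to come by, but each one is hard to recognize. The answer should therefore depend on how the weight of the best rule is spread over the attributes.

Cesa-Bianchi, Shalev-Shwartz and Shamir (2010) gave evidence of such a dependence. Their algorithm AER needs about $d^2B^2B_2^2/(k\epsilon^2)$ examples to compete with the predictors satisfying $\|w\|_1\le B$ and $\|w\|_2\le B_2$. This is quadratic in $d$ for sparse predictors and linear in $d$ for dense ones. Their lower bound, $\Omega(d/(k\epsilon))$, concerns a predictor with one nonzero weight.

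We find the true dependence on the weights. Our main tool is a lower bound that measures the value of inspecting one attribute by the fourth moment of its correlation with the target. It applies to every adaptive learner, including learners that output nonlinear predictors. We match it with an algorithm that puts the attributes in random order and samples the $j$th with probability proportional to $1/j$.

### 1.1 Related Work

The model is due to Ben-David and Dichterman (1998). Hazan and Koren (2012) reduced the quadratic dependence of AER on $d$ to a nearly linear one. Their algorithm has excess risk $O(B^2\sqrt{d\ln d/(km)})$ on the $\ell_1$ ball after $m$ examples. They also proved an $\Omega(d/(k\epsilon^2))$ lower bound for ridge regression when $\epsilon=\Omega(d^{-1/2})$, for learners whose output must lie in the Euclidean ball. Our upper bound improves on theirs by a factor of up to $\min\{k,B^2\}\cdot\max\{1,\epsilon/B_2^2\}$, and our lower bound shows that only logarithmic improvements remain.

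Kukliansky and Shamir (2015) sample attributes according to their second moments. This gives no gain when the moments are equal, whereas our gain comes from the weights. Murata and Suzuki (2018) treat sparse, well-specified models under conditions on the covariance. Bullins, Hazan and Koren (2016) showed that $k=1$ does not suffice for learning. For randomly missing covariates, Wang et al. (2019) showed that estimating a coefficient can cost the inverse square of the observation rate. The $k^{-2}$ term in our bound is a counterpart for prediction with actively chosen attributes.

Competing with a dense predictor through a random subset of attributes is the idea behind random features (Rahimi and Recht, 2008). Rudi and Rosasco (2017) showed that about $1/\epsilon$ features and $1/\epsilon^2$ examples suffice for the squared loss. The $\epsilon^{-3}$ upper bound at the fully dense end of our results is essentially theirs, apart from the limit on attributes per example.

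Our algorithm combines the gradient estimate of AER with several known devices: coordinate-dependent learning rates with a correction term (Bubeck et al., 2017; Chen, Luo and Wei, 2021), the function $1+s+s^2/2$ of Catoni (2012), and the bounding of gradients by the risk (Srebro, Sridharan and Tewari, 2010). Random subsets of many sizes are used in bandit problems (Katz-Samuels and Jamieson, 2020). Like the lower bound of Cesa-Bianchi et al., ours uses the change of measure of Auer et al. (2002). Our characterization of dimension-free classes is similar in spirit to that of bandit learnability by Hanneke and Wang (2025).

## 2 Main Results

Examples are drawn independently from a distribution $\mathcal D$ on $[-1,1]^d\times[-1,1]$. The risk of a function $f$ is $L_{\mathcal D}(f)=\mathbb E(f(x)-y)^2$, and a vector $w$ stands for the function $x\mapsto\langle w,x\rangle$.

The learner receives the labels of $m$ examples and may inspect at most $k$ attributes of each, where $2\le k\le d$. It may inspect them one at a time, adaptively, and may return to earlier examples. It then outputs any function $\hat f$. For a class $W\subset\mathbb R^d$, the minimax excess risk is

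$$R(W;m,k)=\inf_{\text{learners}}\ \sup_{\mathcal D}\Big(\mathbb E\,L_{\mathcal D}(\hat f)-\inf_{w\in W}L_{\mathcal D}(w)\Big).$$

We write $m^\star(W,\epsilon,k)$ for the least $m$ at which some learner guarantees expected excess risk at most $\epsilon$. The letters $c,C$ denote positive universal constants, which may change from line to line.

Our bounds are expressed through the function

$$\Psi_\tau(w)=\sum_{i=1}^d\psi_\tau(|w_i|),\qquad \psi_\tau(a)=\min\{a,\ a^{4/3}\tau^{2/3},\ a\tau\}.$$

### 2.1 Attribute Efficient Regression with Harmonic Sampling

AER spends half of its budget estimating $\langle w,x\rangle$ and half estimating $x$, the latter by uniform sampling. Let $\tau$ be the accuracy to which uniform sampling estimates a coordinate of the gradient. A weight of size $a$ then contributes about $a\tau$ to the excess risk, while ignoring that weight costs about $a$.

Between these two options lies a third. Suppose we concentrate on a random fraction $p$ of the attributes and multiply their weights by $1/p$. The estimation cost falls to $a\tau\sqrt p$, and a variance of $a^2/p$ is added. The best $p$ gives $a^{4/3}\tau^{2/3}$. This $p$ depends on the unknown weight, but harmonic sampling in a random order provides for all values of $p$ at once.

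To describe the algorithm, let

$$r=\lfloor k/2\rfloor,\quad n=\min\{d,km\},\quad H=\sum_{j=1}^n\frac1j,\quad\Lambda=3\ln(km),\quad V=2+\frac{B^2}r,$$

and for $j\le n$ let

$$q_j=\frac1{jH},\qquad b_j=1+\frac1{rq_j},\qquad\lambda_j=4\sqrt{\frac{\Lambda Vb_j}m},\qquad\eta_j=\frac{\Lambda}{m\lambda_j}.$$

The algorithm maintains a nonnegative vector with coordinates $\iota=(j,\pm)$, and we put $\lambda_\iota=\lambda_j$ and $\eta_\iota=\eta_j$. Define

$$\mathcal U=\{u\ge0:\|u\|_1\le B,\ \langle\lambda,u\rangle\le1\},\qquad\Phi(u,u')=\sum_\iota\frac1{\eta_\iota}\Big(u_\iota\ln\frac{u_\iota}{u'_\iota}-u_\iota+u'_\iota\Big).$$

The projection $\Pi(u')=\arg\min_{u\in\mathcal U}\Phi(u,u')$ is a convex program in $2n$ variables.

> **Algorithm 1** (parameter $B\ge1$)
>
> If $m<4\Lambda$, output $0$.
>
> Order the attributes uniformly at random, retain the first $n$, and index them by rank. Let $u_1=\Pi(u_0)$, where all coordinates of $u_0$ equal $Be^{-\Lambda}$.
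>
> For $t=1,\dots,m$, with $(x,y)$ the $t$th example:
> 1. Set $w_{t,j}=u_{t,(j,+)}-u_{t,(j,-)}$.
> 2. Draw $r$ independent indices $j$ with probabilities $|w_{t,j}|/\|w_t\|_1$. Let $\hat y$ be the average of $\|w_t\|_1\operatorname{sgn}(w_{t,j})x_j$ over them. If $w_t=0$, let $\hat y=0$.
> 3. Draw $r$ independent indices $j$ from $q$. Let $\tilde x$ be the average of $x_je_j/q_j$ over them.
> 4. Set $g=2(\hat y-y)\tilde x$ and $G_{(j,\pm)}=\lambda_j\pm g_j$.
> 5. Set $u'_\iota=u_{t,\iota}\,(1-\eta_\iota G_\iota+\eta_\iota^2G_\iota^2/2)$ and $u_{t+1}=\Pi(u')$.
>
> Output $\bar w=\frac1m\sum_tw_t$, with zero weight on the discarded attributes.

As with AER, the output satisfies $\|\bar w\|_1\le B$ and has no separate $\ell_2$ constraint.

**Theorem 1.** *Let $B\ge1$, $\nu=1+B^2/k$ and $\tau=\sqrt{\nu d/(km)}$. For every $\mathcal D$ and every $w$ with $\|w\|_1\le B$, the output of Algorithm 1 satisfies*

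$$\mathbb E\,L_{\mathcal D}(\bar w)\le L_{\mathcal D}(w)+C\ln(km)\Big(\Psi_\tau(w)+B\sqrt{\nu/m}\Big).$$

### 2.2 Lower bounds

Call $W$ *symmetric* if it is compact, convex, and invariant under permutations and sign changes of the coordinates. The next theorem shows that $\Psi$ gives the correct rate for every such class.

**Theorem 2.** *Let $W$ be symmetric with $B=\max_{w\in W}\|w\|_1\ge1$, and let $\tau_0=\sqrt{d/(km)}$. If $km\le d^3/B^2$, then*

$$R(W;m,k)\ge c\,\min\Big\{1,\ \max_{w\in W}\Psi_{\tau_0}(w)+\frac B{\sqrt m}\Big\}.$$

If $k\ge B^2$, which always holds when $B=1$, then $\nu\le2$. In that case Theorems 1 and 2 determine $R(W;m,k)$ up to a factor $O(\ln(km))$. The algorithm uses nothing about $W$ except $B$. Some upper limit on $m$ is needed in Theorem 2, since for $k=d$ the usual rate of about $d/m$ eventually takes over.

For the class studied by Cesa-Bianchi et al.,

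$$W(B,B_2)=\{w:\|w\|_1\le B,\ \|w\|_2\le B_2\},$$

we obtain matching bounds for every $k$. It suffices to consider $B/\sqrt d\le B_2\le B$, as otherwise one constraint is redundant.

**Theorem 3.** *There is a universal $\epsilon_0>0$ for which the following holds. Let $B\ge1$, $B/\sqrt d\le B_2\le B$ and $B^2/d\le\epsilon\le\epsilon_0$. Put*

$$d_\epsilon=d\min\Big\{1,\frac{B_2^2}\epsilon\Big\},\qquad M=\frac{B^2}{\epsilon^2}\Big(1+\frac{B^2}k\Big)\Big(1+\frac{d_\epsilon}k\Big).$$

*Then $cM\le m^\star(W(B,B_2),\epsilon,k)\le CM\ln^3(kM)$.*

The first factor of $M$ is the sample complexity with full information. The last is the cost of finding useful attributes. For fully dense predictors, where $B_2=B/\sqrt d$, we have $d_\epsilon=B^2/\epsilon$, and the dimension disappears.

The middle factor is connected to another result of Cesa-Bianchi et al. Their Theorem 4 shows that a known predictor cannot always be evaluated from few attributes at test time, even though it can be learned from few attributes. Our proof shows that this difficulty also has a cost during training. A learner that cannot evaluate its residual on an example learns less from that example, by a factor of $B^2/k$.

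### 2.3 Learning with no dependence on the dimension

We now drop convexity and permutation invariance. Define the *envelope mass* of $W$ by

$$\operatorname{env}_\epsilon(W)=\min\Big\{\|\mu\|_1:\ \mu\ge0,\ \ \sum_i(|w_i|-\mu_i)_+\le\epsilon\ \text{ for all }w\in W\Big\}.$$

This is the least mass of a single vector that dominates every predictor in the class, up to $\epsilon$. It is a quantitative form of uniform integrability.

**Theorem 4.** *Let $W=-W$ be a subset of the unit $\ell_1$ ball, let $0<\epsilon\le1$, and put $M'=\epsilon^{-2}+\operatorname{env}_{\epsilon/6}(W)/(k\epsilon^3)$. Then*

$$\frac{\operatorname{env}_\epsilon(W)}k\le m^\star(W,\epsilon,k)\le CM'\ln^3(kM').$$

Consequently, for any fixed $k\ge2$, a sequence of such classes has sample complexity bounded independently of $d$ at every accuracy if and only if its envelope mass is so bounded at every accuracy.

## 3 Proof Sketch of Theorem 2

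This section gives the idea of the lower bound. All four theorems are proved in full in the appendix.

Let the label be a random sign. Let about $s$ randomly placed attributes have correlation $\pm\gamma$ with it, and let the others be noise. A predictor that puts weight $a\ll\gamma$ on each correlated attribute, with the correct sign, lowers the risk by about $sa\gamma$.

Now consider what the learner gains from one inspection. It hits a correlated attribute with probability about $s/d$. If so, it obtains about $\gamma^2$ bits on the sign of the correlation. Knowing that sign lowers the risk by about $\gamma^2$. One inspection should thus be worth $(s/d)\gamma^4$, and after $km$ inspections the excess risk should be at least of order

$$s\big(a\gamma-\gamma^4/\tau_0^2\big).$$

Taking $\gamma$ to be a small multiple of $(a\tau_0^2)^{1/3}$ gives $sa^{4/3}\tau_0^{2/3}$.

The difficulty is that an adaptive learner can move toward promising attributes, so some inspections are worth far more than others. Lemma 3 shows that the fourth-moment bound nevertheless holds for their total. It also allows different values of $\gamma$ to be mixed, so we can match any profile of weights.

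## 4 Examples

**From sparse to dense.** Let $B=1$ and $B_2=1/\sqrt s$, the norms of a predictor with $s$ equal weights. The table gives the number of examples for constant $k$ and $d\ge1/\epsilon$, omitting logarithms.

| | AER | Hazan and Koren | Optimal (Theorem 3) |
|---|---|---|---|
| $s\le1/\epsilon$ | $d^2/(s\epsilon^2)$ | $d/\epsilon^2$ | $d/\epsilon^2$ |
| $1/\epsilon\le s\le d$ | $d^2/(s\epsilon^2)$ | $d/\epsilon^2$ | $d/(s\epsilon^3)$ |

Spreading the weight does not help until the support reaches $1/\epsilon$. Beyond that point, only the fraction $s/d$ matters.

**Balls in $\ell_p$.** For $p>1$, let $W_p=\{w:\|w\|_p\le d^{1/p-1}\}$, the largest $\ell_p$ ball inside the unit $\ell_1$ ball. Let $N=km$ and $d\ge N^{4/3}$. Up to a factor $O(\ln N)$,

$$R(W_p;m,k)\asymp N^{-\min\{p-1,\,1/3\}}+m^{-1/2}.$$

Indeed, for $p'=\min\{p,4/3\}$ we have $W_p\subseteq W_{p'}$ and $\psi_{\tau_0}(a)\le a(ad/N)^{p'-1}$, so $\Psi_{\tau_0}\le N^{1-p'}$ on $W_p$. For $p\ge4/3$, equality holds at the vector with all entries $1/d$. For $p<4/3$, it holds within a factor of two at a vector with $\lfloor d/N^p\rfloor$ entries equal to $N/d$. The rate therefore stops improving at $p=4/3$. Since $\operatorname{env}_\epsilon(W_\infty)\le1$, the case $p=\infty$ also shows that the power $\epsilon^{-3}$ in Theorem 4 cannot be lowered.

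## 5 Discussion and Extensions

We have found the optimal form of the guarantee for AER and extended it from two norms to the whole profile of the weights.

The results also compare local and global budgets. The lower bound by $\Psi_{\tau_0}$ uses only the total number of inspections. Hence, for $B=1$ and in the range of Theorem 2, a global budget is at most logarithmically better than two attributes per example. For large $B$ this fails. By Theorem 3, the total number of inspections needed for $k\le d_\epsilon$ is about $(1+B^2/k)B^2d_\epsilon/\epsilon^2$, so a study should obtain about $B^2$ tests from each volunteer if it can.

Several questions remain. We have not removed the logarithmic factors or treated $km>d^3/B^2$. For general symmetric classes with $k<B^2$, Theorems 1 and 2 can differ by a further factor of $\sqrt\nu$. Finally, our guarantees concern the expected risk, as does Theorem 2 of Cesa-Bianchi et al. The output may lie outside $W$ and beat it on some runs, so Markov's inequality does not give high-probability bounds. We have not determined the rates under that criterion.

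## A Proofs

We abbreviate $L_{\mathcal D}$ to $L$. Note that $L(0)\le1$.

### A.1 Proof of Theorem 1

If $m<4\Lambda$, then $L(0)\le1\le4\Lambda B\sqrt{\nu/m}$ and the theorem holds. Assume $m\ge4\Lambda$. Since $r\ge k/3$ and $H\le\Lambda$, we have $V\le3\nu$ and $b_j\le3\Lambda(1+j/k)$. Hence

$$\lambda_j\le12\Lambda\sqrt{\nu(1+j/k)/m}.\tag{1}$$

For $v$ supported on the retained attributes, write $\|v\|_\lambda=\sum_j\lambda_j|v_j|$, with coordinates indexed by rank. We first analyze the algorithm for a fixed order.

**Lemma 1.** *Fix the order of the attributes. For every $v$ supported on the retained attributes with $\|v\|_1\le B$,*

$$\mathbb E\,L(\bar w)\le L(v)+3\|v\|_\lambda+B\lambda_1.$$

**Proof.** We may assume $L(v)\le1$ and $\|v\|_\lambda\le1$, since otherwise the claim follows from the case $v=0$. Let $u\in\mathcal U$ consist of the positive and negative parts of $v$, and put $\Phi_t=\Phi(u,u_t)$.

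The function $h(s)=1+s+s^2/2$ is positive, and $h(s)h(-s)=1+s^4/4\ge1$. Thus $\ln h(s)\ge-\ln h(-s)\ge s-s^2/2$ for all real $s$. The Pythagorean inequality for Bregman projections (Cesa-Bianchi and Lugosi, 2006, Chapter 11) states that $\Phi(u,\Pi(u'))\le\Phi(u,u')$ for $u\in\mathcal U$. With $s_\iota=-\eta_\iota G_\iota$, we obtain

$$\begin{aligned}\Phi_{t+1}-\Phi_t&\le\sum_\iota\frac{u_{t,\iota}(h(s_\iota)-1)-u_\iota\ln h(s_\iota)}{\eta_\iota}\\&\le-\langle G,u_t-u\rangle+\sum_\iota(u_{t,\iota}+u_\iota)\frac{\eta_\iota G_\iota^2}2.\end{aligned}\tag{2}$$

Let $\mathbb E_t$ denote expectation given the rounds before $t$, and let $Q_t=\mathbb E_t\langle w_t-v,x\rangle^2$. Given the past and the current example, $\hat y$ and $\tilde x$ are independent and unbiased. So $g$ is an unbiased estimate of $\nabla L(w_t)$ on the retained coordinates. As $L$ is quadratic,

$$\mathbb E_t\langle G,u_t-u\rangle=L(w_t)-L(v)+Q_t+\langle\lambda,u_t-u\rangle.\tag{3}$$

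Under the same conditioning, $\hat y$ has variance at most $B^2/r$ and $\tilde x_j$ has second moment at most $b_j$. Also $L(w_t)\le2L(v)+2Q_t\le2+2Q_t$. Therefore

$$\mathbb E_tg_j^2\le4b_j\big(L(w_t)+B^2/r\big)\le4b_jV(1+Q_t).$$

By definition, $4\eta_jb_jV=\lambda_j/4$ and $\eta_j\lambda_j=\Lambda/m\le1/4$. For $\iota=(j,\pm)$ this gives

$$\tfrac12\eta_\iota\mathbb E_tG_\iota^2\le\eta_j\mathbb E_tg_j^2+\eta_j\lambda_j^2\le\lambda_j\big(\tfrac12+\tfrac14Q_t\big).$$

Since $\langle\lambda,u_t+u\rangle\le2$, the last sum in (2) has conditional expectation at most $\frac12\langle\lambda,u_t+u\rangle+\frac12Q_t$. Combining with (3) and dropping nonpositive terms,

$$\mathbb E\,L(w_t)-L(v)\le\mathbb E[\Phi_t-\Phi_{t+1}]+\tfrac32\|v\|_\lambda.\tag{4}$$

Finally, $u_\iota\le B$, $\lambda_n\le\sqrt n\,\lambda_1$, $n^{3/2}\le e^\Lambda$ and $\Lambda\ge2$. Hence

$$\frac{\Phi_1}m\le\frac{\Phi(u,u_0)}m\le\sum_\iota\frac{\lambda_\iota}\Lambda\big(\Lambda u_\iota+Be^{-\Lambda}\big)\le\|v\|_\lambda+B\lambda_1.$$

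Averaging (4) over $t$, and using $\Phi_{m+1}\ge0$ and the convexity of $L$, proves the lemma. ∎

Next we move the weight of $w$ onto attributes of low rank.

**Lemma 2.** *Suppose $\|w\|_1\le B$, $L(w)\le1$ and $\Psi:=\Psi_\tau(w)\le1$. There is a vector $\tilde v$, determined by the random order and supported on the retained attributes, such that $\|\tilde v\|_1\le B$ and*

$$\mathbb E\,L(\tilde v)\le L(w)+36\Psi,\qquad\mathbb E\|\tilde v\|_\lambda\le24\Lambda\big(\Psi+B\sqrt{2\nu/m}\big).$$

**Proof.** Let $a_i=|w_i|$ and $K=\{i:\psi_\tau(a_i)<a_i\}$. Let $w'$ be the restriction of $w$ to $K$, so that $\|w-w'\|_1\le\Psi$. For $i\in K$ put

$$\bar p_i=\min\{1,(a_i/\tau)^{2/3}\},\qquad n_i=\lceil d\bar p_i\rceil,\qquad p_i=n_i/d.$$

Then $a_i\tau\sqrt{\bar p_i}=\psi_\tau(a_i)<a_i$. It follows that $d\bar p_i<d/\tau^2\le km$, and so $n_i\le n$.

Let $I_i$ indicate that attribute $i$ has rank at most $n_i$. Set $v_i=w_iI_i/p_i$ for $i\in K$, and $v_i=0$ otherwise. Then $\mathbb Ev=w'$. By (1) and $n_i\le1+d\bar p_i$,

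$$\mathbb E\|v\|_\lambda\le\sum_{i\in K}a_i\lambda_{n_i}\le12\Lambda\big(\Psi+B\sqrt{2\nu/m}\big).\tag{5}$$

Let $\Gamma_{ij}=\min\{p_i,p_j\}-p_ip_j$. This is the covariance matrix of the indicators $\mathbf 1\{U\le p_i\}$ for a single uniform $U\in[0,1]$, so it is positive semidefinite. Counting ordered pairs of ranks gives $\operatorname{Cov}(I_i,I_j)=-\Gamma_{ij}/(d-1)$ for $i\ne j$. The covariance matrix of $(I_i)$ is therefore $(d\operatorname{diag}\Gamma-\Gamma)/(d-1)\preceq2\operatorname{diag}\Gamma$. Thus, for every $x\in[-1,1]^d$,

$$\mathbb E\langle v-w',x\rangle^2\le2\sum_{i\in K}a_i^2\frac{1-p_i}{p_i}\le2\sum_{i\in K:\,\bar p_i<1}\frac{a_i^2}{\bar p_i}\le2\Psi.\tag{6}$$

It remains to enforce the $\ell_1$ constraint. Let $Z=\|v\|_1-\|w'\|_1=\langle v-w',\operatorname{sgn}w\rangle$. Then $\mathbb EZ=0$, and $\mathbb EZ^2\le2\Psi$ by (6). Put

$$Y=\max\{Z,-B/2\},\qquad\tilde v=\frac{B}{B+Y}\,v.$$

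We have $\|\tilde v\|_1\le B$ and $|\tilde v_i|\le2|v_i|$, so (5) gives the bound on $\mathbb E\|\tilde v\|_\lambda$. Also $|Y|\le|Z|$ and $0\le\mathbb EY=\mathbb E(Y-Z)\le2\mathbb EZ^2/B\le4\Psi$.

Fix $x$ and let $\Delta=\langle\tilde v-w',x\rangle$. The identity $\tilde v=v-Y\tilde v/B$ gives $|\Delta|\le|\langle v-w',x\rangle|+|Z|$, so $\mathbb E\Delta^2\le8\Psi$. The same identity and the Cauchy–Schwarz inequality give

$$|\mathbb E\Delta|=\frac1B\big|\mathbb E[Y\Delta]+\langle w',x\rangle\mathbb EY\big|\le8\Psi.$$

Since $\|w-w'\|_1\le\Psi\le1$, the variable $\langle\tilde v-w,x\rangle$ has mean at most $9\Psi$ in absolute value and second moment at most $18\Psi$. Expanding the squared loss yields $\mathbb EL(\tilde v)\le L(w)+18\Psi\sqrt{L(w)}+18\Psi$. ∎

To prove the theorem, suppose first that $L(w)>1$ or $\Psi_\tau(w)>1$. Then Lemma 1 with $v=0$ suffices. Otherwise apply Lemma 1 to $\tilde v$, average over the order, and use Lemma 2. In both cases (1) bounds $B\lambda_1$. ∎

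### A.2 Proof of Theorem 2

We draw the distribution at random and bound the average excess risk from below. We may therefore fix the learner's coins and assume that it is deterministic and never inspects an entry twice.

A random sign with mean $\beta$ has relative entropy between $\beta^2/2$ and $\beta^2$ from a uniform sign, by Pinsker's inequality and the $\chi^2$ bound. Hence, for a uniform sign $z$ and any random variable $X$,

$$\tfrac12\,\mathbb E\big[\mathbb E[z\mid X]^2\big]\le I(z;X)\le\mathbb E\big[\mathbb E[z\mid X]^2\big].\tag{7}$$

**The distribution.** Let $\pi$ be a finitely supported law on $[-\frac12,\frac12]$, symmetric about zero, with $\pi(0)\ge\frac12$. For a set $F$ of attributes, draw $\theta_i\sim\pi$ independently for $i\in F$.

Each example has a hidden uniform sign $z$. Given $z$ and $\theta$, the attributes $x_i$ for $i\in F$ are independent signs with means $\theta_iz$. The label and the remaining attributes are signs whose joint law given $z$ does not depend on $\theta$, and which are conditionally independent of $x_F$. In this section we will take $F=[d]$ and $y=z$. The general form is needed in Section A.3.

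**The value of an inspection.** Let $T$ be the transcript, consisting of the labels and all inspected positions and values. Let $S_t$ be the set of attributes in $F$ inspected in example $t$, and let $\zeta_t=\mathbb E[z_t\mid T,\theta]$.

**Lemma 3.** *For a fresh example with hidden sign $z$,*

$$\mathbb E\big[\mathbb E[z\mid x_F,T]^2\big]\le24\ \mathbb E_{\vartheta\sim\pi}[\vartheta^4]\ \mathbb E\sum_{t=1}^m|S_t|\,\zeta_t^2.$$

**Proof.** Let $\xi=zx_F$ and $M_i=\mathbb E[\theta_i\mid T,\theta_{-i}]$. Averaged over $\theta$, the vector $x_F$ is uniform and independent of $z$. Also, $z$ is independent of $(\xi,T)$. Therefore

$$I(z;x_F,T)=I(z;T\mid x_F)\le I(z,x_F;T)=I(\xi;T).$$

Given $(T,\theta_{-i})$, the sign $\xi_i$ is independent of the other coordinates of $\xi$ and has mean $M_i$. By the chain rule and (7),

$$I(\xi;T)\le\sum_iI(\xi_i;T,\xi_{<i})\le\sum_iI(\xi_i;T,\theta_{-i})\le\sum_i\mathbb EM_i^2.$$

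Another use of (7) gives

$$\mathbb E\big[\mathbb E[z\mid x_F,T]^2\big]\le2\sum_i\mathbb EM_i^2.\tag{8}$$

Fix $i$ and $\theta_{-i}$. Let $P_\vartheta$ be the law of $T$ when $\theta_i=\vartheta$, and let $\bar P=\sum_\vartheta\pi(\vartheta)P_\vartheta\ge P_0/2$. Since $\pi$ has mean zero, at each transcript

$$M_i\bar P=\sum_\vartheta\pi(\vartheta)\,\vartheta\,(P_\vartheta-P_0).$$

We have $\sum_\vartheta\pi(\vartheta)(\sqrt{P_\vartheta}+\sqrt{P_0})^2\le2\bar P+2P_0\le6\bar P$. So by Cauchy–Schwarz,

$$M_i^2\bar P\le6\sum_\vartheta\pi(\vartheta)\,\vartheta^2\big(\sqrt{P_\vartheta}-\sqrt{P_0}\big)^2.$$

Summing over transcripts and using $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$,

$$\mathbb E[M_i^2\mid\theta_{-i}]\le6\sum_\vartheta\pi(\vartheta)\,\vartheta^2\,\mathrm{KL}(P_0\|P_\vartheta).\tag{9}$$

A possible transcript occurs exactly when the labels and the entries it lists take the listed values. Its probability is thus a product over examples. Suppose $i\in S_t$, and let $O$ be the event that the label and the other listed entries of example $t$ take their listed values. The factor for this example is

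$$\mathbb P(O)\cdot\tfrac12\big(1+\vartheta\,x_{t,i}\,\mathbb E[z_t\mid O]\big).$$

Neither $\mathbb P(O)$ nor $\mathbb E[z_t\mid O]$ depends on $\vartheta$. When $\theta_i=0$, the entry $x_{t,i}$ is independent of everything else, so $\mathbb E[z_t\mid O]=\zeta_t$. Writing $\mathbb E_0$ for expectation under $\theta_i=0$, we obtain

$$\mathrm{KL}(P_0\|P_\vartheta)=-\mathbb E_0\sum_t\mathbf 1\{i\in S_t\}\ln(1+\vartheta x_{t,i}\zeta_t).$$

Apply $-\ln(1+s)\le-s+s^2$, which holds for $|s|\le\frac12$. The linear term vanishes, because

$$\mathbb E_0[\mathbf 1\{i\in S_t\}x_{t,i}\zeta_t]=\mathbb E_0[\mathbf 1\{i\in S_t\}x_{t,i}z_t]=0.$$

The last equality holds since flipping $x_{t,i}$ preserves the law of the data, the value of $z_t$, and the event that this entry is inspected. Using $\pi(0)\ge\frac12$ once more,

$$\mathrm{KL}(P_0\|P_\vartheta)\le\vartheta^2\,\mathbb E_0\sum_t\mathbf 1\{i\in S_t\}\zeta_t^2\le2\vartheta^2\,\mathbb E\Big[\sum_t\mathbf 1\{i\in S_t\}\zeta_t^2\ \Big|\ \theta_{-i}\Big].$$

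Substitute this into (9), average over $\theta_{-i}$, sum over $i$, and apply (8). ∎

**A good predictor in the class.** By convexity, a symmetric class is closed under decreasing the absolute values of coordinates.

**Lemma 4.** *Let $W$ be symmetric, let $a\in W$, and let $\gamma\in[0,\frac12]^d$. Suppose $0\le a_j\le\gamma_j/2$ for all $j$, and $\langle a,\gamma\rangle\le1$. Then*

$$R(W;m,k)\ge\frac16\langle a,\gamma\rangle-\frac{12km}d\sum_j\gamma_j^4.$$

**Proof.** Take $F=[d]$ and $y=z$. Put $\gamma_j=0$ for $j>d$. Draw $J_1,\dots,J_d$ independently and uniformly from $[2d]$, and let $\theta_i=\pm\gamma_{J_i}$ with independent uniform signs. This law has fourth moment $\sum_j\gamma_j^4/(2d)$. By Lemma 3 and $|\zeta_t|\le1$, the learner's average risk is at least

$$1-\mathbb E\big[\mathbb E[z\mid x,T]^2\big]\ge1-\frac{12km}d\sum_j\gamma_j^4.$$

For each $j\le d$ that occurs among the $J_i$, take the first $i$ with $J_i=j$ and set $w_i=a_j\operatorname{sgn}\theta_i$. Set the other weights to zero. Then $w\in W$. Let $\delta=\langle w,\theta\rangle\in[0,1]$. Since $\|w\|_2^2\le\delta/2$,

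$$L(w)\le(1-\delta)^2+\|w\|_2^2\le1-\delta/2.$$

Each $j$ occurs with probability at least $1-e^{-1/2}>\frac13$, so $\mathbb E\delta\ge\langle a,\gamma\rangle/3$. Subtracting the two risks proves the lemma. ∎

**Small weights.** We claim that

$$R(W;m,k)\ge c\min\{1,\Psi_{\tau_0}(w)\}\quad\text{whenever }w\in W\text{ and }\|w\|_\infty\le\tau_0.\tag{10}$$

This claim uses no assumption on $B$ or $m$. After changing signs and shrinking $w$, we may assume $w\ge0$ and $\Psi_{\tau_0}(w)\le1$. Then all $w_j\le1$, because $1<w_j\le\tau_0$ would give $\psi_{\tau_0}(w_j)=w_j>1$.

Put $\beta_j=\min\{1,(w_j\tau_0^2)^{1/3}\}$. Then

$$\psi_{\tau_0}(w_j)=w_j\beta_j,\qquad w_j\le\beta_j,\qquad\beta_j^4\le\tau_0^2w_j\beta_j.$$

Apply Lemma 4 with $\gamma=\kappa\beta$ and $a=\kappa w/2$, where $\kappa=1/20$. It gives $R\ge(\kappa^2/12-12\kappa^4)\Psi_{\tau_0}(w)$. The coefficient is positive, which proves (10).

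**Large weights.** Split any nonnegative $w\in W$ into its entries that are at most $\tau_0$ and its remaining entries. The first part is covered by (10).

Suppose the second part has mass $A>0$. It contributes $A\min\{1,\tau_0\}$ to $\Psi_{\tau_0}(w)$, and its support has size at most $\ell=\lceil A/\tau_0\rceil$. The hypothesis $km\le d^3/B^2$ says that $B\le d\tau_0$, so $\ell\le d$. Average this part over all permutations of a set of $\ell$ coordinates containing its support. The result lies in $W$ and has $\ell$ entries equal to $A/\ell\in[\tau_0/2,\tau_0]$. Its value of $\Psi_{\tau_0}$ is at least $\frac12A\min\{1,\tau_0\}$, and (10) applies to it. Hence

$$R(W;m,k)\ge c\min\Big\{1,\max_{w\in W}\Psi_{\tau_0}(w)\Big\}.$$

**Concluding the proof.** It remains to show $R\ge c\min\{1,B/\sqrt m\}$. Averaging over permutations shows that $W$ contains the cube $[-B/d,B/d]^d$. At a corner of this cube, $\Psi_{\tau_0}=B\min\{1,(B/(km))^{1/3}\}$. If $k\le B\sqrt m$, this is at least $B/\sqrt m$, and we are done.

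Otherwise let $d'=\lceil B\sqrt m\rceil\le d$. Embed a $d'$-dimensional problem by repeating each attribute $\lfloor d/d'\rfloor$ times and setting the remaining attributes to zero. Every predictor in $W'=[-B/(2d'),B/(2d')]^{d'}$ is reproduced by a predictor in $W$. Therefore $R(W;m,k)\ge R(W';m,d')$.

In the smaller problem $\tau_0=m^{-1/2}$, and the entries of the positive corner of $W'$ lie in $[\tau_0/4,\tau_0/2]$. That corner has $\Psi_{\tau_0}\ge B/(4\sqrt m)$, so (10) completes the proof. ∎

### A.3 Proof of Theorem 3

**The upper bound.** By Hölder's inequality, $\sum_i|w_i|^{4/3}\le\|w\|_1^{2/3}\|w\|_2^{2/3}$. Hence

$$\Psi_\tau(w)\le\min\big\{\tau\|w\|_1,\ (\tau\|w\|_1\|w\|_2)^{2/3}\big\}.\tag{11}$$

Let $m\ge M$. If $B_2^2\ge\epsilon$, then $B^2\tau^2\le\epsilon^2M/m$. If $B_2^2<\epsilon$, then $B^2B_2^2\tau^2\le\epsilon^3M/m$. In both cases $B^2\nu/m\le\epsilon^2M/m$. Theorem 1 therefore bounds the excess risk by $C\epsilon\ln(km)(M/m)^{1/3}$. This is at most $\epsilon$ when $m$ is a sufficiently large constant multiple of $M\ln^3(kM)$.

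**Reduction to three lower bounds.** Suppose some learner achieves excess risk $\epsilon$ with $m$ examples, and take $\epsilon_0\le1/36$. Put $\rho=\min\{B_2^2,\epsilon\}$ and $s=\lceil B^2/\rho\rceil$. The hypotheses give

$$B^2/d\le\rho,\qquad s\le\min\{d,2B^2/\rho\},\qquad d_\epsilon=d\rho/\epsilon\ge B^2.$$

By the last inequality, it suffices to prove

$$\text{(i)}\ \ m\ge\frac{cB^2}{\epsilon^2},\qquad\text{(ii)}\ \ m\ge\frac{cB^2d_\epsilon}{k\epsilon^2},\qquad\text{(iii)}\ \ m\ge\frac{cB^4d_\epsilon}{k^2\epsilon^2}.$$

For (i), we may assume $m\le B^2/\epsilon^2$, which implies $km\le d^3/B^2$. Theorem 2 then gives $\epsilon\ge c\min\{1,B/\sqrt m\}$. This proves (i) once $\epsilon_0$ is small enough.

For (ii), apply Lemma 4 with $a_j=B/s$ and $\gamma_j=12\epsilon/B$ for $j\le s$, and zeros elsewhere. Its hypotheses hold because $B^2/s\le\rho\le\epsilon\le1/36$. We get

$$\epsilon\ge2\epsilon-\frac{12kms}d\Big(\frac{12\epsilon}B\Big)^4,$$

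and (ii) follows from $s\le2B^2/\rho$.

If $B<4$, then (iii) follows from (ii). Assume from now on that $B\ge4$.

**Hiding the residual.** Let $y$ and $z$ be independent uniform signs. Let $F$ contain $d_1=\lceil d/2\rceil$ attributes. Given $(y,z)$, let the other $d_2\ge d/3$ attributes be independent signs with mean $(y+z)/B$.

Put $s_1=\min\{s,d_1\}\ge s/2$ and $\gamma=72\epsilon/B\le2/B$. For $i\in F$, draw $J_i$ independently and uniformly from $[2d_1]$. Let $\theta_i=\pm\gamma$, with a uniform sign, if $J_i\le s_1$, and let $\theta_i=0$ otherwise. This is an instance of the distribution in Section A.2, and its fourth moment is at most $s\gamma^4/d$.

**A good predictor.** Put weight $B/(2d_2)$ on each attribute outside $F$. For each $j\le s_1$ occurring among the $J_i$, put weight $-B\operatorname{sgn}(\theta_i)/(4s_1)$ on the first $i$ with $J_i=j$. The resulting vector satisfies

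$$\|w\|_1\le B,\qquad\|w\|_2^2\le\frac{3B^2}{4d}+\frac{B^2}{8s}\le\rho,$$

so it lies in $W(B,B_2)$. Let $\delta=-\sum_{i\in F}w_i\theta_i$. Then $0\le\delta\le18\epsilon\le\frac12$, and $\mathbb E\delta\ge6\epsilon$ as in Lemma 4.

Given $(y,z)$, the prediction has mean $(y+z)/2-\delta z$ and variance at most $\rho\le\epsilon$. Thus

$$L(w)\le\tfrac14+(\tfrac12-\delta)^2+\epsilon\le\tfrac12-\tfrac\delta2+\epsilon,$$

and $\mathbb EL(w)\le\frac12-2\epsilon$.

**The learner's risk.** For a fresh example, the event $y=-z$ has probability $\frac12$ and is independent of $(z,x_F,T)$. On this event, the attributes outside $F$ are independent noise. The learner's average risk is therefore at least

$$\tfrac12\Big(1-\mathbb E\big[\mathbb E[z\mid x_F,T]^2\big]\Big).$$

To apply Lemma 3 we bound $\zeta_t$. Condition on $\theta$, on $y_t$, and on all the other examples. Then $z_t$ is uniform, and the inspections of example $t$ form a decision tree of depth at most $k$. By the product form of the transcript probabilities, $\zeta_t$ is the conditional mean of $z_t$ given the leaf reached.

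Given $z_t$ and the earlier answers, each answer is a sign whose mean is at most $2/B$ in absolute value. Its relative entropy from a uniform sign is at most $4/B^2$. By the chain rule, the mutual information between $z_t$ and the leaf is at most $4k/B^2$. So (7) gives $\mathbb E\zeta_t^2\le8k/B^2$.

Since $|S_t|\le k$, Lemma 3 shows that the learner's average risk is at least $\frac12-96s\gamma^4k^2m/(dB^2)$. Comparing with the good predictor,

$$\frac{96\,s\gamma^4k^2m}{dB^2}\ge\epsilon.$$

Substituting $\gamma=72\epsilon/B$ and $s\le2B^2/\rho$ proves (iii). ∎

### A.4 Proof of Theorem 4

**The lower bound.** Take a learner with expected excess risk at most $\epsilon$. Run it on examples with $x=0$ and uniform labels in $\{\pm1\}$. Let $\mu_i$ be the probability that it ever inspects attribute $i$. Then $\|\mu\|_1\le km$, and we show that $\mu$ is an envelope.

Fix $w\in W$. Let $A=\{i:|w_i|>\mu_i\}$ and $\delta=\sum_{i\in A}|w_i|\le1$. Under $\mathcal D_\pm$, let $y$ be a uniform sign, let $x_i=\pm y\operatorname{sgn}w_i$ for $i\in A$, and let $x_i=0$ otherwise. The predictor $\pm w\in W$ has risk $(1-\delta)^2\le1-\delta$ under $\mathcal D_\pm$.

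Couple the run on $x=0$ with the runs on $\mathcal D_+$ and $\mathcal D_-$, using the same labels and coins. With probability at least $1-\sum_{i\in A}\mu_i$, the first run never inspects $A$. All three runs then return the same function. Its average risk under $\mathcal D_+$ and $\mathcal D_-$ is at least $1$, because $y$ is independent of $x$ under their equal mixture. Hence

$$\epsilon\ge\Big(1-\sum_{i\in A}\mu_i\Big)-(1-\delta)=\sum_i(|w_i|-\mu_i)_+.$$

This holds for every $w\in W$, so $\operatorname{env}_\epsilon(W)\le km$.

**The upper bound.** Let $\mu$ attain $E=\operatorname{env}_{\epsilon/6}(W)$, and let $w\in W$. If $L(w)\le1$, obtain $w'$ by clipping each $w_i$ to $[-\mu_i,\mu_i]$. Then

$$L(w')\le\big(\sqrt{L(w)}+\epsilon/6\big)^2\le L(w)+\epsilon/2.$$

If $L(w)>1$, the same final bound holds with $w'=0$. It therefore suffices to compete with $w'$ to accuracy $\epsilon/2$. If $E=0$, then $w'=0$ and we output zero.

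Otherwise replace attribute $i$ by $\lceil d\mu_i/E\rceil$ identical copies. The new dimension is between $d$ and $2d$. Dividing each $w'_i$ equally among its copies gives an equivalent predictor with $\ell_1$ norm at most $1$ and entries at most $E/d$ in absolute value. Its squared $\ell_2$ norm is thus at most $E/d$.

Run Algorithm 1 on the copies with $B=1$, so that $\tau^2\le3d/(km)$. By Theorem 1 and (11), its expected excess risk relative to $w'$ is at most

$$C\ln(km)\Big(\Big(\frac E{km}\Big)^{1/3}+\frac1{\sqrt m}\Big).$$

This is at most $\epsilon/2$ when $m$ is a sufficiently large constant multiple of $M'\ln^3(kM')$. ∎
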